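# Markov Equilibria in Reputation Games with One Commitment Type: Existence, Nonexistence, and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive treatments of reputation use the posterior belief of the short-lived players as the state. We ask whether an equilibrium with this state exists in the standard discrete-time discounted model, with finite action sets, one commitment type, full-support monitoring of the long-lived player, and public randomization. With finitely many signals, we show that existence is undecidable for every fixed rational discount factor, even under full-rank monitoring. Existence already fails in the product choice game with two signals, at every interior prior, for an open set of discount factors and error rates. In a second game it fails for all discount factors in $[1/2,1)$. Suppose instead that the signal has a density with smooth, nondegenerate likelihood ratios, as with Gaussian noise. Then every game has a stationary Markov equilibrium for almost every prior, and for every prior if the best reply to the commitment action is unique.

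## I. Introduction

A firm's reputation is what its customers believe about it. In the adverse selection model of reputation this belief is a number, the probability that the firm is a commitment type. It is natural to treat this number as a state variable and to look for equilibria in which behavior depends on nothing else. Such *Markov equilibria* give a precise meaning to building or spending a reputation, and they are the objects that dynamic programming on beliefs is meant to compute.

This paper asks whether they exist. The difficulty is that the state has no exogenous law of motion. The belief moves by Bayes' rule, so its motion depends on the strategy being solved for, and it stops whenever the strategic type is expected to imitate the commitment type.

### A. Related Literature

The model originates with Kreps and Wilson [1] and Milgrom and Roberts [2]. Under imperfect monitoring, its main results are the payoff bounds of Fudenberg and Levine [3] and Gossner [4], and the impermanence theorem of Cripps, Mailath, and Samuelson [5]; see [6]. These results apply to all equilibria and do not produce a Markov one. Markov equilibria have been constructed in particular models, such as that of Bénabou and Laroque [7]. In continuous time with Brownian noise, Faingold and Sannikov [8] give conditions under which the equilibrium is unique and Markov. For the discrete-time model with full-support monitoring, we know of no earlier general existence theorem or counterexample.

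Our starting point is the work of Dalkıran and Yüksel [9]. They formulate reputation as a control problem on beliefs and conclude, under a restriction on ties among the short-lived players' best replies, that perfect Bayesian and Markov perfect equilibrium payoffs coincide. Their formulation treats the long-lived player as a leader in the space of policies. We study the usual equilibrium notion, in which a deviation does not change how signals are interpreted, and we do not restrict ties. Our negative results show that payoff equivalence does not extend to this setting. They do not concern the leader's control problem.

Belief-based equilibria are known to fail in other models. In bargaining, the randomization at a given belief may have to depend on the preceding offer [10], [11], and our counterexamples rest on a related mechanism. Tang et al. [12], [13] give finite-horizon games of asymmetric information with no belief-based equilibrium, and credit an earlier example to Maskin and Tirole. Levy and McLennan [14] give stochastic games with no stationary equilibrium. Ummels and Wojtczak [15] prove undecidability for equilibria of stochastic games that must meet payoff constraints, whereas our question carries no such constraint.

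We borrow two techniques. The encoding of computations by local rules on a lattice comes from the domino problem [16]. The weak-* fixed point argument comes from Nowak and Raghavan [17]. Their theorem requires absolutely continuous transitions, a condition that fails in reputation games even with Gaussian signals.

**Contributions of the paper.** We consider finite action sets, one commitment type, full-support signals of the long-lived player's action, and public randomization.

1. For an open set of discount factors and binary monitoring structures, the product choice game has no Markov equilibrium at any interior prior (Theorem III.1).
2. For each interior prior, there is a finite game with no Markov equilibrium at any discount factor in $[1/2,1)$ (Theorem III.2).
3. For each rational discount factor, no algorithm decides whether a finite reputation game has a Markov equilibrium (Theorem IV.1).
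4. With smooth, nondegenerate likelihood ratios, a Markov equilibrium exists for almost every prior. It exists for every prior if the best reply to the commitment action is unique (Theorem V.1).

Section II presents the model. Sections III and IV treat finite signals, and Section V treats smooth signals. The main proofs are in the Appendix.

## II. The Model

A long-lived player (Player 1) faces a sequence of short-lived players (Player 2).

**The stage game.** Each period begins with a public draw $\xi_t$, uniform on $[0,1]$ and independent of everything before it. The players then simultaneously choose actions from finite sets $\mathbb A^1$ and $\mathbb A^2$, and receive payoffs $u^1$ and $u^2$. Finally, a public signal $s\in\mathbb S$ is drawn from $\rho(\cdot|a^1)$. Thus Player 2 moves before seeing the current signal, as in [3], [5] and the product choice example of [9].

The set $\mathbb S$ is either finite or an open subset of $\mathbb R^k$, in which case $\rho(\cdot|a^1)$ is a density. We always assume $\rho>0$. Payoffs and $\rho$ extend linearly to mixed actions, and $BR(\alpha)$ denotes the set of Player 2's mixed best replies to $\alpha$.

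**The information structure.** With probability $\mu_0\in(0,1)$, Player 1 is a commitment type who always plays $\hat\alpha\in\Delta(\mathbb A^1)$. Otherwise he is the normal type, who maximizes the expectation of $(1-\delta)\sum_t\delta^tu^1(a_t)$ for some $\delta\in(0,1)$. Player 2 observes only the public draws and past signals.

We record the posterior $\mu$ of the commitment type by its odds $x=\mu/(1-\mu)$. If the normal type is expected to play $\alpha$, then Player 2's forecast and the next belief are

$$\bar\alpha(x,\alpha)=\frac{x\hat\alpha+\alpha}{1+x},\qquad \Phi(x,\alpha,s)=x\,\frac{\rho(s|\hat\alpha)}{\rho(s|\alpha)}.$$

**Markov equilibrium.** Let $X\subset(0,\infty)$ and let $V:X\to\mathbb R$ be bounded. A pair of mixed actions $(\alpha,\beta)$ is a *stage equilibrium at $x$* if $\Phi(x,\alpha,s)\in X$ almost surely, $\beta\in BR(\bar\alpha(x,\alpha))$, and every action in the support of $\alpha$ maximizes

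$$(1-\delta)u^1(a,\beta)+\delta\,\mathbb E\big[V(\Phi(x,\alpha,s))\,\big|\,a\big] \tag{1}$$

over $a\in\mathbb A^1$. Its *payoff* is the maximum in (1).

**Definition II.1.** A *Markov equilibrium* consists of a set $X$ containing the prior odds $x_0$, a bounded function $V$ on $X$, and, for each $x\in X$, a lottery over at most two stage equilibria at $x$ with expected payoff $V(x)$. When $\mathbb S$ is infinite, these objects must be Borel. A stage equilibrium used with positive probability is called a *play*.

By the one-shot deviation principle, running the lotteries with $\xi_t$ gives a perfect Bayesian equilibrium with value $V$. In particular, $\min u^1\le V\le\max u^1$.

Conversely, consider any equilibrium in which mixed actions depend only on $(x_t,\xi_t)$. Let $X$ be the set of beliefs from which it is an equilibrium, and let $V$ be its value before the public draw. By full support, almost every draw at $x\in X$ gives a stage equilibrium. Keeping one with payoff at least $V(x)$ and one with payoff at most $V(x)$ yields Definition II.1.

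Our negative results therefore hold with or without public randomization. They assume no continuity or monotonicity of $V$, and impose nothing at unreachable beliefs. All the games in them satisfy the following standard conditions.

**Assumption II.1.** The set $\mathbb S$ is finite, the vectors $\rho(\cdot|a)$, $a\in\mathbb A^1$, are linearly independent, and $\hat\alpha$ is pure.

Such games always have perfect Bayesian equilibria, obtained as limits of equilibria of finite truncations [18].

### A. Motivating Example: The Product Choice Game

A firm exerts high or low effort, and a consumer buys a high-priced or a low-priced product. The payoffs are the usual ones [6], [9]:

| | $h$ | $l$ |
|---|---|---|
| $H$ | $2,3$ | $0,2$ |
| $L$ | $3,0$ | $1,1$ |

The commitment type plays $H$. The signal is good ($g$) or bad ($b$), with $\rho(g|H)=p$ and $\rho(g|L)=q<p$. The consumer prefers $h$ when he assigns probability above $1/2$ to $H$.

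One expects a firm with a better reputation to be worth more, and to choose its effort by comparing its worth after a good and a bad signal. We show next that there may be no consistent way to assign a worth to each reputation.

## III. Finite Signals: Nonexistence

### A. The Product Choice Game

**Theorem III.1.** *For all $(\delta,p,q)$ in a neighborhood of $(3/7,\,0.96,\,0.05)$, the product choice game has no Markov equilibrium for any prior $\mu_0\in(0,1)$.*

**Proof.** See the Appendix.

The proof finds an interval of beliefs at which the firm must mix so that a bad signal takes the posterior to exactly $1/2$. The value at $1/2$ must then make the firm indifferent one period earlier. Different earlier beliefs require different values, and from every prior the game reaches two beliefs whose requirements conflict.

The example extends to higher discount factors if signals arrive infrequently.

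**Lemma III.1.** *Let $\mathbb S$ be finite, let $\delta_0<\delta<1$, and put $\eta=\frac{\delta_0(1-\delta)}{\delta(1-\delta_0)}$. Modify the game by replacing the signal, independently with probability $1-\eta$, by a new null signal. The modified game at $\delta$ has the same Markov equilibria as the original game at $\delta_0$. The modification preserves Assumption II.1.*

**Proof.** The null signal leaves the belief unchanged, and the other signals move it as before. Let $J$ be the objective (1) in the original game, and put $\gamma=(1-\delta)/(1-\delta_0)$. The modified objective is $\gamma J+(1-\gamma)V(x)$. It has the same maximizers as $J$, and its mean is $V(x)$ exactly when the mean of $J$ is. Linear independence is inherited from the original signals. ∎

Thus for every $\delta\ge 3/7$, some product choice game with at most three signals has no Markov equilibrium at any prior.

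### B. An Arbitrarily Patient Long-lived Player

Patience need not restore existence even when the game and its monitoring are held fixed.

**Theorem III.2.** *For every $\mu_0\in(0,1)$ there is a $4\times3$ game with four signals, satisfying Assumption II.1, that has no Markov equilibrium at that prior for any $\delta\in[1/2,1)$.*

**Proof.** See the Appendix.

## IV. Finite Signals: Undecidability

One might still hope for a test that identifies the games in which the belief can serve as the state. There is no such test.

**Theorem IV.1.** *Fix a rational $\delta\in(0,1)$ and the prior $\mu_0=4/7$. From any Turing machine one can compute a game with rational data, satisfying Assumption II.1, that has a Markov equilibrium if and only if the machine never halts on the blank tape. Hence existence of a Markov equilibrium is undecidable.*

**Proof.** See the Appendix.

The proof uses the commutativity of Bayesian updating. While the normal type is expected to play a fixed action, the posterior depends only on how often each signal has occurred. An unrestricted equilibrium assigns values to the nodes of a tree of histories. A Markov equilibrium must assign them to the points of a lattice, where incentive constraints act as local rules.

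A *rule system* in $\mathbb Z^d$ is a finite list of *implications* $F\Rightarrow n$ and *prohibitions* $F$. Here $n\in\mathbb Z^d$, and each $F\subset\mathbb Z^d$ is finite and contains $0$. A set $Z\subset\mathbb Z^d$ *obeys the rules at $z$* if

- for each implication, $z+F\subset Z$ implies $z+n\in Z$; and
- for each prohibition, $z+F\not\subset Z$.

The next lemma is a version of the standard encoding of a computation by its space-time diagram.

**Lemma IV.1.** *From a Turing machine one can compute a rule system, a finite nonempty set $Z_0\subset\mathbb Z^d$, an injective homomorphism $\chi$ from $\mathbb Z^d$ to the multiplicative group of positive rationals, and an integer $C\ge\max_{Z_0}\chi$, with the following properties.*

*(i) If the machine halts, no $Z\supset Z_0$ obeys the rules at all $z$ with $\chi(z)\le C$.*

*(ii) If it does not halt, some $Z\supset Z_0$, on which $\chi\le C$, obeys the rules everywhere.*

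**Proof.** See the Appendix.

In the game we construct, the lattice point $z$ corresponds to odds proportional to $\chi(z)$, and $Z$ is the set of points with value one. Incentives in the first period force $Z\supset Z_0$, and incentives in later periods force the rules.

## V. Smooth Signals: Existence

The counterexamples use the fact that a single posterior can be reached with positive probability. We now consider signals that spread the posterior out whenever they are informative.

**Assumption V.1.** The set $\mathbb S$ is open in $\mathbb R^k$. For every $\alpha\ne\hat\alpha$, the likelihood ratio $\rho(\cdot|\alpha)/\rho(\cdot|\hat\alpha)$ is continuously differentiable, and its gradient is nonzero almost everywhere.

This holds whenever $\mathbb S$ is connected and the densities are real analytic and linearly independent, since each such ratio is then a nonconstant analytic function. Gaussian signals whose means differ across actions are an example.

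**Theorem V.1.** *Let Assumption V.1 hold, and let the payoffs, $\hat\alpha$, and $\delta\in(0,1)$ be arbitrary.*

*(i) There is a Markov equilibrium whose set $X$ has full Lebesgue measure in $(0,\infty)$. In particular, one exists for almost every prior.*

*(ii) Suppose that $u^1(\hat\alpha,\beta)$ is the same for all $\beta\in BR(\hat\alpha)$, as when the best reply is unique. Then one can take $X=(0,\infty)$.*

**Proof.** See the Appendix.

As $\alpha\to\hat\alpha$, the law of the next belief collapses to a point. Oscillations of $V$ on very small scales can then provide incentives, and these incentives disappear in weak limits. This is what blocks the argument of [17].

We use the Lebesgue differentiation theorem to find, at almost every belief, a sphere of conjectures around $\hat\alpha$ on which reputational incentives are weak. There is always a stage equilibrium outside such a sphere. Keeping only the equilibria that lie outside all these spheres gives a correspondence that is stable under weak limits.

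**Remark V.1.** Take any game satisfying Assumption II.1, label its signals by distinct real numbers, and add Gaussian noise of arbitrarily small variance. Assumption V.1 then holds. In particular, the games of Theorem III.1 acquire a Markov equilibrium at every prior.

## VI. Conclusion

Whether the belief can serve as the state of a reputation game depends on the monitoring technology. With one commitment type, public randomization, and smooth nondegenerate signals, it can at almost every prior, and at every prior when the best reply to the commitment action is unique. With finitely many signals, it can fail to do so in the standard example of the theory, and no algorithm separates the two outcomes.

Our negative results concern exact equilibria, and the games in Theorems III.2 and IV.1 are specially constructed. We leave open whether Theorem V.1 holds with several commitment types or without public randomization.

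## Appendix

### A. Proof of Theorem III.1

Define

$$G=\frac pq,\qquad B=\frac{1-q}{1-p},\qquad \theta=\frac{B}{1+p-q},$$

$$D=\frac1{\delta(p-q)},\qquad M=\frac2{1-\delta},\qquad m=\frac{\delta qD}{1-\delta}.$$

Note that $2+\delta M=M$ and $\delta(m+qD)=m$. At the stated parameters,

$$G=\tfrac{96}5,\quad B=\tfrac{95}4,\quad \theta\approx12.43,\quad D=\tfrac{100}{39},\quad M=\tfrac72,\quad m=\tfrac5{52}.$$

The following inequalities hold there, and hence nearby:

$$1<\theta<G<B, \tag{2}$$

$$\max\{\delta M,\ 2+m,\ M-\delta(1-q)D\}<D, \tag{3}$$

$$(1-q)(2+2\delta-D-m)>q\delta M. \tag{4}$$

Numerically, (3) reads $\max\{1.5,\,2.096,\,2.456\}<2.564$, and (4) reads $0.187>0.075$.

Suppose that a Markov equilibrium exists. Put $W=(V-1)/(1-\delta)$, and rescale the payoffs of plays in the same way. Identify $\alpha$ and $\beta$ with the probabilities of $H$ and $h$. Write $x_g$ and $x_b$ for the two posteriors of a play at $x$.

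Action $H$ is optimal exactly when $W(x_g)-W(x_b)\ge D$. If $\alpha=1$, then $x_g=x_b$ and $H$ is not optimal. So every play has $\alpha<1$, and $L$ is optimal. Its payoff $w$ therefore satisfies

$$w=2\beta+\delta[qW(x_g)+(1-q)W(x_b)], \tag{5}$$

$$W(x_g)-W(x_b)\le D,\qquad w\le2\beta+\delta[W(x_b)+qD]. \tag{6}$$

Both parts of (6) are equalities if $\alpha>0$. From (5), $0\le W\le M$. Using (3), we obtain

$$\alpha>0\ \Longrightarrow\ w=2\beta+\delta[W(x_g)-(1-q)D]<D. \tag{7}$$

Bayes' rule gives $x/B\le x_b<x<x_g\le Gx$, with equality at both ends if $\alpha=0$. It also gives

$$\frac p{x_g}+\frac{1-p}{x_b}=\frac1x. \tag{8}$$

Finally, $\beta=1$ if $x>1$, and $\beta=0$ if $x<1$ and $\alpha=0$. All statements about $W$ below refer to points of $X$.

**Step 1: $W\le m$ on $(0,1)$.** Let $Q$ be the set of $x<1$ at which some play has $\beta>0$. If $z<1$ and $Q\cap(0,z]=\emptyset$, then by (6) the supremum $\bar W$ of $W$ on $(0,z]$ satisfies $\bar W\le\delta(\bar W+qD)$. Hence $\bar W\le m$. It therefore suffices to show that $Q$ is empty.

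Take $x\in Q$ and a play there with $\beta>0$. Then $\alpha>0$, so $W(x_g)\ge D$, and some play at $x_g$ has payoff at least $D$. By (7), that play has $\alpha=0$. Since $\delta M<D$, it has $\beta>0$. Hence $x_g\ge1$, and so $x\ge1/G$.

Put $z=x_g/B$, so that $z\le(G/B)x<1$. Applying (6) to the play at $x_g$ gives $D\le2+\delta[W(z)+qD]$. As $2+m<D$, we get $W(z)>m$. Thus $Q$ contains a point no larger than $(G/B)x$. Since $G<B$, iterating contradicts $Q\subset[1/G,1)$.

**Step 2: restrictions on mixing.** A play at $x<B$ with $\alpha=0$ has $x_b<1$, so it pays at most $2+m<D$. Together with (7), this shows that $W<D$ on $(0,B)$. Also, $W\ge2$ on $(1,\infty)$, and $M-2=\delta M<D$. Consequently,

$$\alpha>0\ \Longrightarrow\ x_g\ge B\ \text{ and }\ x_b\le1. \tag{9}$$

It follows that every play at $x\le B$ has $x_b\le1$, and every play at $x>B$ has $\alpha=0$. By (5), $W\ge2+2\delta$ on $(B,\infty)$. Since $2+2\delta>D+m$ by (4), inequality (6) shows that

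$$\text{no play has both }x_b<1\text{ and }x_g>B. \tag{10}$$

**Step 3: values on $(1,B)$.** The definition of $\theta$ gives $1/\theta=p/B+1-p$.

Let $x\in(1,\theta)$. A play with $x_b=1$ would have $\alpha>0$ and, by (8), $x_g<B$. This contradicts (9). So $x_b<1$, and (6) gives

$$W\le2+m\quad\text{on }(1,\theta). \tag{11}$$

Let $x\in(\theta,B)$. Since $x_b\le1$, equation (8) gives $x_g>B$. By (10), $x_b=1$, and so $\alpha>0$. Then $x_g=BT(x)$, where

$$T(x)=\frac{p}{B\,(1/x-1+p)}$$

is an increasing homeomorphism from $(\theta,B)$ onto $(1,G)$. The equalities in (6) yield

$$W(x)=2+\delta[W(1)+qD],\qquad W(BT(x))=W(1)+D. \tag{12}$$

In particular, $W(1)\ge2+2\delta-D$. At $BT(x)>B$ the firm plays $L$. Thus $T(x)\in X$, and (5) gives

$$W(1)+D=2+\delta\big[qW(GBT(x))+(1-q)W(T(x))\big]. \tag{13}$$

**Step 4: $X$ meets both $T^{-1}((\theta,G))$ and $T^{-1}((1,\theta))$.** By Step 2, a run of bad signals leads from any prior to some $\tilde x<1$ in $X$. By (9), every play below $B/G$ has $\alpha=0$. Following $k$ bad signals by $n$ good ones shows that $X$ contains every number $\tilde xB^{-k}G^n<B$ with $k,n\ge0$.

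Choose $\epsilon>0$ smaller than the logarithmic lengths of the two intervals. At the stated parameters $\log B/\log G$ is irrational, because the prime $3$ occurs in $G$ and not in $B$. So for some $K$, the points $k\log B$, $0\le k\le K$, leave only gaps shorter than $\epsilon$ modulo $\log G$. Both properties persist for nearby parameters, with the same $\epsilon$ and $K$.

Whatever $\tilde x$ is, each interval therefore contains a point $\tilde xB^{-k}G^n$ with $0\le k\le K$ and $n\in\mathbb Z$. This point exceeds one, so $n>0$ and the point lies in $X$.

**Step 5: contradiction.** Choose $x,x'\in X\cap(\theta,B)$ with $T(x)\in(\theta,G)$ and $T(x')\in(1,\theta)$. Subtracting the two instances of (13) gives

$$(1-q)[W(T(x))-W(T(x'))]\le q(M-2-2\delta)=q\delta^2M.$$

On the other hand, (12) at $T(x)$ and (11) at $T(x')$ give

$$W(T(x))-W(T(x'))\ge\delta[W(1)+qD]-m=\delta[W(1)-m]\ge\delta(2+2\delta-D-m).$$

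These two inequalities contradict (4). ∎

### B. Two Auxiliary Constructions

In the proofs of Theorems III.2 and IV.1, the commitment action is called $c$, and Player 1 also has actions $e_0,e_1,e_2$. We write $\alpha_i=\alpha(e_i)$.

**Zones.** Given $0=t_0<t_1<\dots<t_k<t_{k+1}=\infty$, let Player 2 choose $j\in\{0,\dots,k\}$ and receive

$$\sum_{i=1}^j\big(1_{\{a^1=c\}}-t_i1_{\{a^1\ne c\}}\big). \tag{14}$$

If the normal type does not use $c$, the expectation of the $i$th term has the sign of $x-t_i$. So $j$ is optimal exactly when $x$ lies in the *zone* $[t_j,t_{j+1}]$.

**Lemma A.1.** *Let $\alpha$ be an optimal mixture of $e_0,e_1,e_2$, let $\Delta_i$ be the gain of $e_i$ over $e_0$, and let $0<\tau<1/2$. Suppose, for $i=1,2$, that $\Delta_i>0$ if $\alpha_i<\tau$ and $\Delta_i<0$ if $\alpha_i>\tau$. Then $\alpha_1=\alpha_2=\tau$ and $\Delta_1=\Delta_2=0$.*

**Proof.** If $\alpha_i>\tau$, then $e_i$ is used but is not optimal. So $\alpha_1,\alpha_2\le\tau$, and $\alpha_0>0$. Hence $\Delta_i\le0$, which forces $\alpha_i\ge\tau$. All three actions are then used, so they are equally good. ∎

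### C. Proof of Theorem III.2

Let $\eta=1/1000$, $\lambda=8\eta/(5(1-\eta))$, and $t=4\lambda x_0/5$. The signals are $g_0,g_1,g_2,*$, with

$$\rho(g_i|e_j)=\frac{(1-\eta)(1+1_{\{i=j\}})}4,\qquad\rho(*|e_j)=\eta,$$

$$\rho(\cdot|c)=\Big(\frac\eta5,\ \frac{2\eta}5,\ \frac{2\eta}5,\ 1-\eta\Big).$$

The three vectors $\rho(\cdot|e_j)$ are linearly independent. Any combination of them puts a fraction $\eta$ of its total mass on $*$, so $\rho(\cdot|c)$ lies outside their span. Thus Assumption II.1 holds.

Player 2 has payoff (14) with thresholds $t$ and $2t$. Player 1 receives $1$ if Player 2 chooses the middle zone, and $0$ otherwise. He pays a cost of $0$, $1/20$, $1/10$, or $3$ for playing $e_0$, $e_1$, $e_2$, or $c$, respectively.

Suppose that a Markov equilibrium exists, and rescale payoffs so that $W=V/(1-\delta)$. Since $e_0$ is free, $W\ge0$. Put

$$M=\sup W,\qquad m=\max\{M-2,0\},\qquad \psi(x)=m+(M-m)\min\{1,x/t\}.$$

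A play that uses $c$ pays at most $M-2\le m$.

We claim that $W\le\psi$. This is clear for $x\ge t$. Suppose that $\zeta=\sup(W-\psi)>0$. At $x<t$, a play without $c$ earns no reward, and the next odds have mean $x$ under $\alpha$. Since $\psi$ is concave, such a play pays at most $\delta(\psi(x)+\zeta)$. A play with $c$ pays at most $m\le\psi(x)$. Hence $\zeta\le\delta\zeta$, a contradiction.

Consider a play without $c$ at $x\le2t$. Each signal $g_i$ leads to odds at most $\lambda x\le2\lambda t$. Since $M-m\le2$, the expected continuation value is at most

$$m+4\lambda+2\eta<m+0.01.$$

A play without $c$ at $x>2t$ pays at most $\delta M$. Thus $M\le\max\{m+1.01,\delta M\}$, which forces $m=0$ and $M\le1.01$. A play using $c$ would now have a negative payoff, so $c$ is never used. We conclude that

$$0\le W\le0.01\ \text{ on }(0,t),\qquad W\ge1\ \text{ on }(t,2t).$$

Now consider a play at $x_0$. Signal $g_0$ leads to odds below $t$. For $i=1,2$, signal $g_i$ leads to odds $5t/(4(1+\alpha_i))<2t$. Writing $W_i$ for the value after $g_i$, we have

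$$\Delta_i=\frac{\delta(1-\eta)}4(W_i-W_0)-\frac i{20}.$$

If $\alpha_i<1/4$, then $\Delta_i\ge0.999\cdot0.99/8-0.1>0$. If $\alpha_i>1/4$, then $\Delta_i\le0.0025-0.05<0$. By Lemma A.1, both $g_1$ and $g_2$ lead to $t$, and $\Delta_1=\Delta_2=0$. But $W_1=W_2=W(t)$ implies $\Delta_1-\Delta_2=1/20$. ∎

### D. Proof of Lemma IV.1

Let $\Sigma$ consist of the tape symbols, the (state, tape symbol) pairs, and two end markers $\vdash$ and $\dashv$. Write the configuration at time $t$ in the cells $|i|\le t+2$, with the markers at the two ends. The head starts at $0$, so it lies in $|i|\le t$. For $|i|\le t+1$, the symbol in cell $(t+1,i)$ is a computable function $f$ of the symbols in cells $(t,i-1)$, $(t,i)$, and $(t,i+1)$.

Take $\mathbb Z^d=\mathbb Z^2\times\mathbb Z^\Sigma$. Represent symbol $\sigma$ in cell $(t,i)$ by the two-point set

$$P(t,i,\sigma)=\{(t,i,0),\ (t,i,\mathbf 1_\sigma)\},$$

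where $\mathbf 1_\sigma$ is a unit vector. Let $Z_0$ represent the configuration at time $0$. The rules are as follows, where a set on the right stands for one implication for each of its points.

- $P(0,-1,\sigma)\cup P(0,0,\sigma')\cup P(0,1,\sigma'')\Rightarrow P(1,0,f(\sigma,\sigma',\sigma''))$, whenever $\sigma'$ is not a marker.
- $P(0,0,\dashv)\Rightarrow P(1,0,\text{blank})\cup P(1,1,\dashv)$.
- $P(0,0,\vdash)\Rightarrow P(1,0,\text{blank})\cup P(1,-1,\vdash)$.
- $P(0,0,\sigma)$ is prohibited whenever $\sigma$ contains a halting state.

Choose distinct primes $p_\sigma>3$, and set

$$\chi(t,i,n)=3^{-t}2^i\prod_\sigma p_\sigma^{n_\sigma},\qquad C=4\max_\sigma p_\sigma.$$

Then $\chi$ is injective, and $\chi\le C$ at all points representing the computation.

If $Z\supset Z_0$ obeys the rules wherever $\chi\le C$, then by induction it contains the representation of each successive configuration. A halting configuration violates a prohibition. This proves (i).

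If the machine never halts, let $Z$ represent the entire computation. The last component of each point of $Z$ is zero or a unit vector. Hence $z+P(0,0,\sigma)\subset Z$ only if $z=(t,i,0)$ and cell $(t,i)$ contains $\sigma$. Every rule whose premise holds therefore describes an actual step of the computation, and no prohibition is violated. This proves (ii). ∎

### E. Proof of Theorem IV.1

By Lemma III.1 we may assume $\delta\le1/100$. Take the objects of Lemma IV.1, and let $N$ be the finite set of all lattice points that appear in the rules. It contains $0$. Choose a rational $\epsilon>0$ such that $\epsilon C\chi(n)<1/2$ for all $n\in N$.

**Signals.** The set $Y$ of *basic signals* consists of $y_n$ for $n\in N$, $k_z$ for $z\in Z_0$, and $g_0,g_1,g_2,*$. Their probabilities are $\eta$ times the entries below. The remaining mass goes to $*$, and $\eta>0$ is a rational small enough that this mass is positive.

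| | $y_n$ | $k_z$ | $g_0$ | $g_1$ | $g_2$ |
|---|---|---|---|---|---|
| $c$ | $\chi(n)$ | $\epsilon\chi(z)/\lvert Z_0\rvert$ | $30$ | $4$ | $4$ |
| $e_0$ | $1$ | $1/\lvert Z_0\rvert$ | $3$ | $1$ | $1$ |
| $e_1$ | $1$ | $1/\lvert Z_0\rvert$ | $2$ | $2$ | $1$ |
| $e_2$ | $1$ | $2/\lvert Z_0\rvert$ | $1$ | $1$ | $2$ |

Signal $*$ has the same probability under $e_0$, $e_1$, and $e_2$. For each $y\in Y$, Player 1 has a further action $d_y$. Its basic signal is $y$ with probability $1/2$, and is otherwise drawn as under $e_0$.

The public signal consists of the basic signal and a conditionally independent *tag* in $Y\cup\{\circ\}$. The tag is uniform under $c,e_0,e_1,e_2$. Under $d_y$ it is $y$ with probability $1/2$, and is otherwise uniform. Tags do not affect beliefs unless the normal type is expected to use some $d_y$.

The tags ensure full rank. In any linear relation among the signal distributions, the tag marginal forces the coefficients of the $d_y$ to vanish. The four remaining rows are independent, since their minor on $y_0,g_0,g_1,g_2$ has absolute value $36$. So Assumption II.1 holds.

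**Player 2.** Player 2 chooses a zone and a pattern. The thresholds are $6/5,\,7/5,\,2,\,4,\,8$. We call $[6/5,7/5]$ the *start* zone, $[2,4]$ the *low* zone, and $[4,8]$ the *high* zone. The other three zones are *free*.

A *pattern* is a function $\pi$ on $Y$ of one of three kinds.

- An *idle* pattern takes values in $\{-5,\dots,5\}$ and has $\pi(y_0)=0$.
- An *active* pattern takes values in $\{-5,\dots,5\}$, has $\pi(y_0)=1$, and has $\pi(y_n)\in\{0,1\}$ for all $n\in N$. In addition, the set $\{n:\pi(y_n)=1\}$ obeys the rules at $0$.
- The *default* pattern is the constant $1/2$.

Player 2 receives (14), plus $1$ if he chooses the default pattern and $a^1\notin\{c,e_0\}$.

**Player 1.** For $a\ne c$, Player 1's payoff depends on Player 2's choice as follows.

- In a free zone with pattern $\pi$, it is $\big(\pi(y_0)-\delta\,\mathbb E[\pi(y)|a]\big)/(1-\delta)$.
- In the low zone it is $-4-1_{\{a\ne e_0\}}$, and in the high zone it is $4-1_{\{a\ne e_0\}}$.
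- In the start zone it is $0$ for $e_0$ and $e_1$, $-\delta\eta/(1-\delta)$ for $e_2$, and $-1$ for each $d_y$.

Action $c$ always pays one less than $e_0$.

All payoffs lie in $[-5,5]$, so $|V|\le5$ in any Markov equilibrium. Since

$$10\delta<(1-\delta)/2, \tag{15}$$

an action whose stage payoff is one below that of $e_0$ is never optimal. In particular, the normal type never uses $c$, so Player 2 chooses a zone containing $x$. As $4(1-\delta)-5\delta>3$,

$$V<-3\ \text{ on }(2,4),\qquad V>3\ \text{ on }(4,8). \tag{16}$$

For a play that uses no $d_y$, write $w(y)$ for the continuation value after the basic signal $y$.

**Step 1: the free zones enforce the rules.** Fix a Markov equilibrium and a belief $x\in X$ in the interior of a free zone. Write the payoff of each play at $x$ as $(1-\delta)\gamma+\delta V(x)$. Then $V(x)$ is the mean of $\gamma$ under the lottery.

If $\alpha\ne e_0$, Player 2 must choose the default pattern. The stage payoff is then $1/2$, and (15) gives $0<\gamma<1$.

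If $\alpha=e_0$, let $\bar\pi$ be the mean pattern under $\beta$. For $a\ne c$, the objective (1) is

$$\bar\pi(y_0)+\delta\,\mathbb E[w-\bar\pi\,|\,a]. \tag{17}$$

No $d_y$ is profitable, so $(w-\bar\pi)(y)\le\mathbb E[w-\bar\pi|e_0]$ for every $y$. By full support, $w-\bar\pi$ is constant. Signal $y_n$ multiplies the odds by $\chi(n)$, so $w(y_0)=V(x)$. The constant is therefore $V(x)-\bar\pi(y_0)$, and (17) gives $\gamma=\bar\pi(y_0)\in[0,1]$.

It follows that $0\le V(x)\le1$. If $V(x)=1$, then every play at $x$ has $\alpha=e_0$, uses only active patterns, and satisfies $w=\bar\pi$. Define

$$Z=\{z:\epsilon\chi(z)\in X,\ V(\epsilon\chi(z))=1\}.$$

Let $z\in Z$ with $\chi(z)\le C$, and fix a play at $\epsilon\chi(z)<1/2$. For $n\in N$, we have $z+n\in Z$ exactly when every pattern used has $\pi(y_n)=1$. An intersection of sets that obey the rules at $0$ also obeys them at $0$. Hence $Z$ obeys the rules at $z$. At points outside $Z$ the rules hold vacuously.

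**Step 2: the start zone forces $Z\supset Z_0$.** Consider a play at $x\in(6/5,7/5)$, for example at $x_0=4/3$. It uses only $e_0,e_1,e_2$. The posteriors after $g_0$, after $g_i$ ($i=1,2$), and after $k_z$ are, respectively,

$$\frac{30x}{3-\alpha_1-2\alpha_2}>8,\qquad \frac{4x}{1+\alpha_i}\in(2,8),\qquad \frac{\epsilon\chi(z)x}{1+\alpha_2}<1.$$

By Step 1, $w(g_0)$ and all the $w(k_z)$ lie in $[0,1]$. Let $\bar k$ be the average of the $w(k_z)$. The gains over $e_0$ are

$$\Delta_1=\delta\eta\,[w(g_1)-w(g_0)],\qquad \Delta_2=\delta\eta\,[w(g_2)-2w(g_0)+\bar k-1]. \tag{18}$$

Each bracket equals $w(g_i)$ plus a number in $[-3,0]$. By (16), Lemma A.1 applies with $\tau=x-1$. Thus $g_1$ and $g_2$ both lead to $4$, and $k_z$ leads to $\epsilon\chi(z)$.

Since $w(g_1)=w(g_2)=V(4)$, the equations $\Delta_1=\Delta_2=0$ give $\bar k=1+w(g_0)$. So every $w(k_z)$ equals one, which means that $Z_0\subset Z$. By Step 1 and Lemma IV.1(i), the machine does not halt.

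**Step 3: construction when the machine does not halt.** Take $Z$ from Lemma IV.1(ii). Let $X=(0,\infty)$ and $O=(6/5,7/5)\cup(2,8)$. Outside $O$, let $V$ be the indicator of $\epsilon\chi(Z)$, a subset of $(0,1/2)$. Set $V(4)=0$.

Player 1 uses $\alpha_1=\alpha_2=x-1$ and $\alpha_0=3-2x$ on $(6/5,7/5)$. He uses $e_0$ everywhere else.

On $O\setminus\{4\}$, Player 2 chooses the zone containing $x$ and the default pattern. Define $V$ there as the unique bounded solution of $V=(1-\delta)u^1+\delta\,\mathbb E[V\circ\Phi]$, given the values already assigned. The right side is a contraction that preserves $|V|\le5$. At $x=4$, Player 2 chooses the default pattern and mixes the low and high zones so that Player 1's payoff is $0$. This is possible because $4(1-\delta)>5\delta$.

Player 1's action is optimal on $(2,8)$ by (15). On $(6/5,7/5)$ we have $w(g_0)=w(g_1)=w(g_2)=0$ and $\bar k=1$. Both gains in (18) vanish, and (15) excludes the other actions.

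At $x\notin O$, Player 2 chooses a free zone containing $x$ and mixes patterns so that $\bar\pi=w$. If $V(x)=0$, then $w(y_0)=0$ and $|w|\le5$, so $w$ is a mixture of idle patterns. If $x=\epsilon\chi(z)$ with $z\in Z$, then $\epsilon\chi(z+n)<1/2$ for all $n\in N$. Injectivity of $\chi$ gives $w(y_n)=1_{\{z+n\in Z\}}$, so $w$ is a mixture of active patterns.

In both cases, (17) shows that every $a\ne c$ yields $w(y_0)=V(x)$, and (15) shows that $c$ yields less. Player 2 is indifferent among patterns. We have constructed a Markov equilibrium. ∎

### F. Proof of Theorem V.1

We use two standard theorems.

- *Kakutani–Fan–Glicksberg* [19]. A correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values.
- *Arsenin–Kunugui* [20, Theorem 18.18]. A Borel subset of a product of Polish spaces whose sections are $\sigma$-compact has a Borel selection on its projection.

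If $(\hat\alpha,\beta)$ is a Nash equilibrium of the stage game for some $\beta$, repeating it is a Markov equilibrium on $(0,\infty)$. Assume from now on that there is no such $\beta$. We use $\ell=\log x$ as the state.

**Step 1: the transition law.** Write $\alpha=\hat\alpha+rd$, where $r=|\alpha-\hat\alpha|$ is the Euclidean distance and $d$ belongs to the compact set

$$\mathcal D=\Big\{d:\ |d|=1,\ \sum_ad(a)=0,\ d(a)\ge0\text{ whenever }\hat\alpha(a)=0\Big\}.$$

The set $\mathcal P$ of pairs $(r,d)$ with $r\ge0$, $d\in\mathcal D$, and $\hat\alpha+rd\in\Delta(\mathbb A^1)$ is compact. Put

$$\varphi_d=\sum_ad(a)\frac{\rho(\cdot|a)}{\rho(\cdot|\hat\alpha)},\qquad h_{r,d}=-\frac{\log(1+r\varphi_d)}r,\qquad h_{0,d}=-\varphi_d.$$

The next state is $\ell+rh_{r,d}(s)$. Both $h_{r,d}$ and $\nabla h_{r,d}=-\nabla\varphi_d/(1+r\varphi_d)$ are jointly continuous in $(r,d,s)$. By Assumption V.1, the gradient is nonzero almost everywhere, including when $r=0$.

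We claim that under $\rho(\cdot|a)$ the variable $h_{r,d}(s)$ has a density $k^a_{r,d}$, and that $(r,d)\mapsto k^a_{r,d}$ is continuous from $\mathcal P$ into $L^1(\mathbb R)$. Facts of this kind are classical [21], and we include the argument.

Let $h_n\to h$ correspond to a convergent sequence in $\mathcal P$. Approximate $\rho(\cdot|a)$ in $L^1$ by nonnegative continuous functions with compact support in $\{\nabla h\ne0\}$. Taking images of measures does not increase total variation distance. By a partition of unity, it therefore suffices to treat a continuous $f\ge0$ supported in the interior of a closed box on which one partial derivative, say $\partial_1h$, never vanishes.

For large $n$, the map $H_n(s)=(h_n(s),s_2,\dots,s_k)$ is a diffeomorphism of the interior of the box onto its image. It carries $f$ to the density $(f/|\partial_1h_n|)\circ H_n^{-1}$, extended by zero. These densities converge pointwise to the corresponding density for $h$, and all have the same mass. By Scheffé's lemma they converge in $L^1$. Projecting on the first coordinate proves the claim.

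In particular, the family $\{k^a_{r,d}\}$ is compact in $L^1$, and hence tight.

**Step 2: continuation values.** Let $\mathcal V$ be the closed ball of radius $\max|u^1|$ in $L^\infty(\mathbb R)$, with the weak-* topology. It is compact, convex, and metrizable. For $\alpha\ne\hat\alpha$, the expected continuation value of action $a$ is

$$C_a(V,\ell,\alpha)=\int V(\ell+rt)\,k^a_{r,d}(t)\,dt.$$

The kernel $r^{-1}k^a_{r,d}((\cdot-\ell)/r)$ is $L^1$-continuous in $(\ell,\alpha)$. Hence $C_a$ is jointly continuous in $(V,\ell,\alpha)$ for $\alpha\ne\hat\alpha$. It follows that a limit of stage equilibria, as $V$ and $\ell$ vary, is a stage equilibrium provided that its action is not $\hat\alpha$.

If $\ell$ is a Lebesgue point of $V$, then

$$\max_{a,d}\big|C_a(V,\ell,\hat\alpha+rd)-V(\ell)\big|\to0\quad\text{as }r\to0. \tag{19}$$

Indeed, $\int|V(\ell+rt)-V(\ell)|\,|k(t)|\,dt\to0$ for every bounded $k$ with compact support. Finitely many such functions approximate the compact family $\{k^a_{r,d}\}$ to any given accuracy in $L^1$.

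**Step 3: a selection of stage equilibria.** For $z\in\mathbb R^{\mathbb A^1}$, write $\operatorname{osc}z=\max z-\min z$. There are $r_0,\kappa>0$ with the following property.

> (P) If $|\alpha-\hat\alpha|\le r_0$, $\beta\in BR(\bar\alpha(x,\alpha))$ for some $x$, and $\operatorname{osc}z\le\kappa$, then $\alpha$ does not maximize $(1-\delta)u^1(\cdot,\beta)+\delta z$.

Otherwise, letting $r_0,\kappa\to0$ and using $|\bar\alpha-\hat\alpha|\le|\alpha-\hat\alpha|$ would give a Nash equilibrium $(\hat\alpha,\beta)$ of the stage game. We also take $r_0$ below every positive coordinate of $\hat\alpha$, so that $[0,r_0]\times\mathcal D\subset\mathcal P$.

Call $r\in(0,r_0]$ *weak* at $(V,\ell)$ if

$$\max_{d\in\mathcal D}\operatorname{osc}C(V,\ell,\hat\alpha+rd)<\kappa.$$

Let $R(V,\ell)$ be the supremum of the weak radii, or $0$ if there are none. Each fixed $r$ is weak on an open set of pairs $(V,\ell)$. So $R$ is lower semicontinuous, and $U=\{R>0\}$ is open. By (19), for every $V$ we have $(V,\ell)\in U$ for almost every $\ell$.

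For $(V,\ell)\in U$, let $\mathcal E(V,\ell)$ be the set of stage equilibria with $|\alpha-\hat\alpha|\ge R(V,\ell)$. Lower semicontinuity of $R$ and Step 2 show that $\mathcal E$ has a closed graph over $U$.

To see that $\mathcal E(V,\ell)$ is nonempty, fix a weak radius $r$ and define

$$z(\hat\alpha+r'd)=\begin{cases}C(V,\ell,\hat\alpha+r'd),&r'\ge r,\\ (r'/r)\,C(V,\ell,\hat\alpha+rd),&r'\le r.\end{cases}$$

This function is continuous on $\Delta(\mathbb A^1)$. Kakutani's theorem gives $(\alpha,\beta)$ such that $\beta\in BR(\bar\alpha(e^\ell,\alpha))$ and $\alpha$ maximizes $(1-\delta)u^1(\cdot,\beta)+\delta z(\alpha)$. We have $\operatorname{osc}z<\kappa$ within distance $r$ of $\hat\alpha$, so (P) forces $|\alpha-\hat\alpha|>r$. Thus $(\alpha,\beta)$ is a stage equilibrium. Letting $r$ tend to $R(V,\ell)$ through weak radii and taking a limit point gives an element of $\mathcal E(V,\ell)$.

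**Step 4: the fixed point.** Let $v^-(V,\ell)$ and $v^+(V,\ell)$ be the least and greatest payoffs in $\mathcal E(V,\ell)$, and set both to zero outside $U$. They are bounded by $\max|u^1|$ in absolute value. On $U$, the function $v^-$ is lower semicontinuous and $v^+$ is upper semicontinuous. Define

$$\Psi(V)=\{V'\in\mathcal V:\ v^-(V,\cdot)\le V'\le v^+(V,\cdot)\text{ almost everywhere}\}.$$

This set is nonempty and convex.

Suppose that $V_n\to V$ and $V_n'\to V'$, with $V_n'\in\Psi(V_n)$. For almost every $\ell$, the pair $(V,\ell)$ lies in the open set $U$, so $\limsup_n v^+(V_n,\ell)\le v^+(V,\ell)$. For every nonnegative $g\in L^1$, Fatou's lemma gives

$$\int gV'=\lim_n\int gV_n'\le\limsup_n\int g\,v^+(V_n,\cdot)\le\int g\,v^+(V,\cdot).$$

The lower bound follows in the same way. So $\Psi$ has a closed graph, and hence a fixed point $V$.

Choose a Borel representative of $V$. Let $X$ be the Borel set of all $\ell$ with $(V,\ell)\in U$ and $v^-(V,\ell)\le V(\ell)\le v^+(V,\ell)$. It has full measure. The sets of equilibria in $\mathcal E(V,\ell)$ attaining $v^-$ and $v^+$ have Borel graphs and nonempty compact sections. Select from each in a Borel way, and mix the two selections so that the expected payoff is $V(\ell)$.

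Every selected action differs from $\hat\alpha$. By Step 1, the next state has a density under each action of Player 1, so it lies in $X$ almost surely. This proves (i).

**Step 5: the remaining beliefs.** Suppose that $u^1(\hat\alpha,\beta)=\hat u$ for all $\beta\in BR(\hat\alpha)$. We claim that every $\ell_0\notin X$ has a stage equilibrium with $\alpha\ne\hat\alpha$.

Suppose that $\ell_0$ has none. Take any $\ell_n\to\ell_0$ in $X$ and any $(\alpha_n,\beta_n)\in\mathcal E(V,\ell_n)$. By Step 2, $\alpha_n\to\hat\alpha$. All limit points of $\beta_n$ then lie in $BR(\hat\alpha)$, so $u^1(\alpha_n,\beta_n)\to\hat u$.

Let $\bar V$ be the upper limit of $V(\ell)$ as $\ell\to\ell_0$ in $X$. By tightness, the next state from $\ell_n$ converges in probability to $\ell_0$. Hence $\limsup_nC_a(V,\ell_n,\alpha_n)\le\bar V$ for every $a$. Choosing $\ell_n$ with $V(\ell_n)\to\bar V$, and equilibria that attain $v^+$, we obtain

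$$\bar V\le(1-\delta)\hat u+\delta\bar V.$$

So $\bar V\le\hat u$. Symmetrically, the lower limit is at least $\hat u$. Thus $V(\ell)\to\hat u$ as $\ell\to\ell_0$ in $X$.

By tightness again, $C_a(V,\ell_0,\hat\alpha+rd)\to\hat u$ as $r\to0$, uniformly in $a$ and $d$. So $R(V,\ell_0)>0$, and Step 3 provides a stage equilibrium at $\ell_0$ with $\alpha\ne\hat\alpha$. This contradiction proves the claim.

The stage equilibria with $\alpha\ne\hat\alpha$ form a Borel set with $\sigma$-compact sections. Select one in a Borel way at each $\ell_0\notin X$, and redefine $V(\ell_0)$ as its payoff. This changes $V$ only on a null set, so every $C_a$ is unchanged. The result is a Markov equilibrium on all beliefs, which proves (ii). ∎
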